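# Manipulation Allowances for Collaborative Inference: Accuracy in Every Equilibrium from Label Audits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning (VFL), parties can bend predictions by misreporting their embeddings. The existing money-free incentive mechanism tests the uploads and penalizes anomalies, and its guarantee needs the predictor to be aligned with the parties' utilities. We remove this requirement in a batch model where the server can look up $n$ labels and can suspend service, which the parties like less than being served. Utilities are otherwise arbitrary, bounded and unknown to the server. Features are finite-valued and arbitrarily correlated, and parties do not share data.

Our mechanism lets each party manipulate openly, within an allowance that shrinks twice as fast as her audited hidden manipulation grows. If embeddings are local posteriors and the server model is Lipschitz, every Bayesian Nash equilibrium has mean squared error $O(\sqrt{\log n/n})$, in any dimension. In the worst case no mechanism does better, even in its best equilibrium with known utilities, and every single-upload penalty mechanism has error $\Omega((n\log n)^{-1/4})$. For embeddings built from any fixed number of smooth nested conditional expectations, and batches of size at least $n^2$, we obtain error $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. With a vanishing fraction of labels, functions of such embeddings are the only predictors that can be protected in every equilibrium.

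**CCS CONCEPTS:** Theory of computation → Algorithmic game theory and mechanism design.

**KEYWORDS:** Collaborative Inference; Mechanism Design without Money; Auditing; Vertical Federated Learning

## 1 INTRODUCTION

Vertical federated learning combines features that different organizations hold about the same users. Each party maps her features to an embedding, and a server maps the embeddings to a prediction. Since the server never sees the features, a party with a stake in the prediction can upload whatever suits her.

Xing, Zheng and Wu [16] identified this problem and showed that it can destroy a recommendation system in equilibrium. They proposed to test the distribution of the uploads and to deactivate parties who fail. Their analysis concerns one equilibrium in the large-sample limit. It assumes independent embeddings, and a predictor that is Pareto efficient for the parties or monotone in their values. As they point out, a predictor trained for accuracy need not be Pareto efficient, and it need not be monotone either.

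In this work, we ask how accurate a server can remain when the parties want something unrelated to accuracy. We give the server two instruments: it can look up a few true labels, and it can suspend service. Suspension hurts the parties but also counts as error, so it cannot be used freely as money.

The natural approach is to put the labels into a better test. We show that this is polynomially suboptimal, whatever the test. A party facing a noisy threshold pushes against it until the risk of a penalty offsets her gain. Penalties then occur in equilibrium, and the server pays for them.

Our *allowance mechanism* instead permits the manipulation that cannot be detected. A party submits a draft, the server audits it, and the party may then move her upload anywhere within a known distance of the draft. Hidden manipulation is charged twice against this distance. With high probability, a seriously false draft therefore reaches nothing that a true draft could not reach. The party pushes against a boundary that she can see, and penalties almost never occur.

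Jointly trained embeddings raise a second difficulty. One party's embedding must be audited against other parties' uploads, which are themselves manipulated, and the direct audit loses a square root at every layer. We cancel the first-order effect of these manipulations by asking the parties for their backpropagated beliefs. These extra reports are also strategic, so we audit them in the same way, and repeated passes shrink all the errors together.

Our contributions, all within the model of Section 3, are the following.

- For Lipschitz functions of local posteriors, the allowance mechanism has error $O(\sqrt{\log n/n})$ in every equilibrium (Theorem 5.3). This worst-case rate is optimal, including the logarithm (Theorem 4.2).
- Single-upload penalty mechanisms have worst-case error $\Omega((n\log n)^{-1/4})$, and $\Omega((n\log n)^{-1/3})$ even for linear utilities (Theorem 4.1).
- For Lipschitz functions of smooth belief networks of any fixed depth, on batches of size at least $n^2$, the error is $O(n^{-1/2+\varepsilon})$, uniformly over distributions and dimensions (Theorem 5.5).
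- For any fixed distribution and predictor, we identify the limiting error that can be guaranteed with a vanishing fraction of labels (Theorem 5.6).

## 2 RELATED WORK

The closest work is [16], which adapts the linking mechanism of Jackson and Sonnenschein [12]. Ball and Kattwinkel [2] give finite-sample guarantees for linking, for rules implementable with transfers. Blanchard and Jaillet [3] give rates for welfare-maximizing allocation with known value distributions. All of these tie the target to the agents' preferences. Our target is unrelated to them, at the price of labels and a suspension option.

Other work verifies reports directly. The audits of Dai, Blanchard and Jaillet [7] observe an agent's value, possibly with noise, and [13] checks VFL inference with trusted hardware. Our server observes only labels. Statistical review followed by punishment goes back to Radner [14]. Capitaine et al. [4] construct approximate test-then-punish equilibria, and Frick, Iijima and Ishii [10] study convergence rates when wages are available.

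Several of our ingredients have precedents. Letting an agent choose from a permitted set is delegation [11], and [5] uses a fixed allowance around a trusted signal. Our deviation argument is in the spirit of the revelation principle. The correction term in our audit is the debiasing formula for nested regressions [6], and we control information leakage by a description-length argument as in [9]. The condition in Theorem 5.6 is a form of Abreu–Matsushima measurability [1], related to redundant types [8], and its necessity follows their reasoning. To our knowledge, the audit-dependent allowance, the recursive auditing of the correction terms, and the resulting rates are new.

## 3 PRELIMINARIES

There are $M$ parties. A sample $\omega=(x_1,\dots,x_M,y)$ has an arbitrary distribution $f$ on a finite set, known to the parties. Party $i$ observes $x_i$, and $y$ is the label. Her true embedding $t_i=h_i(x_i)$ has finite range $\mathcal T_i$ in a Euclidean space. The server model is $h_0:\prod_i\mathcal T_i\to\mathcal Z$, where $\mathcal Z\subseteq[0,1]$ is an interval. The target prediction is $h(x)=h_0(t)$.

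Inference is performed on a batch of $N$ independent samples $\omega^1,\dots,\omega^N$. Each party sees all her features in advance. We write $\operatorname{avg}$ for the average over the batch, and $\|a\|^2=\operatorname{avg}|a^s|^2$.

A *mechanism with $n$ labels* is a protocol with finitely many stages, messages and chance moves. The server exchanges messages with the parties, adaptively looks up at most $n$ labels, and outputs $z^s\in\mathcal Z\cup\{\bot\}$ for each sample. The symbol $\bot$ denotes suspension. Parties do not communicate outside the protocol.

Party $i$ maximizes $\mathbb E\operatorname{avg}u_i(z^s;\omega^s)$. For $\gamma>0$, the utilities are *$\gamma$-feasible* if

$$0\le u_i\le1,\qquad u_i(\bot;\omega)=0,\qquad \mathbb E\inf_{z\in\mathcal Z}u_i(z;\omega)\ge2\gamma\quad\text{for all }i.$$

Utilities may be discontinuous, and may depend on the label and on other parties' features. The exposure and click utilities of [16] are feasible when predictions are bounded away from zero and clicks have positive probability. Our mechanisms know $\gamma$ and nothing else about the utilities.

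A strategy may be any randomized function of all that a party has seen. The game is finite, so a Bayesian Nash equilibrium (BNE) exists. The *error* of a strategy profile is

$$\mathrm{Err}=\mathbb E\operatorname{avg}\operatorname{err}(z^s,h(x^s)),\qquad \operatorname{err}(z,p)=(z-p)^2,\quad \operatorname{err}(\bot,p)=1.$$

## 4 CLICK PREDICTION GAME

We first examine a one-party game that exposes the limits of testing. Fix an integer $J\ge1$ and let $\mathcal Z=[0,1]$. The feature $x=(c,\theta)$ is uniform on $\{0,\dots,J\}\times\{\pm1\}$. The label is a click, with

$$\Pr(y=1\mid x)=p_c:=\frac14+\frac{c}{2J}.$$

The embedding is $p_c$, and $h_0$ is the identity. The sign $\theta$ says whether the party wants this prediction raised or lowered. We consider two $\frac18$-feasible utilities:

$$u^{\rm lin}(z;x)=\frac12+\frac{\theta z}{4},\qquad u^{\rm sgn}(z;x)=\frac12+\frac{\theta\operatorname{sgn}(z-p_c)}4 .$$

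In a *single-upload penalty mechanism*, the party sends one vector $a\in\mathcal T_1^N$. The server then runs any test, using at most $n$ labels. For each sample it either serves $a^s$ or penalizes, by suspending or by substituting a fresh draw from the embedding distribution. This includes the design of [16] with an exact generator, when run on a batch without intermediate feedback.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, for all large $n$ and all $N$, every BNE of every single-upload penalty mechanism satisfies:*

1. $\mathrm{Err}\ge c_0(n\ln n)^{-1/4}$ *in the game with $u^{\rm sgn}$ and $J=\lceil(n\ln n)^{1/8}\rceil$;*
2. $\mathrm{Err}\ge c_0(n\ln n)^{-1/3}$ *in the game with $u^{\rm lin}$ and $J=\lceil(n\ln n)^{1/6}\rceil$.*

**Theorem 4.2.** *Consider the game with $u^{\rm lin}$ and $J=\lceil6(n/\ln n)^{1/4}\rceil$. For all large $n$ and all $N$, every BNE of every mechanism with $n$ labels has*

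$$\mathrm{Err}\ge(24J)^{-2}=\Omega\big(\sqrt{\ln n/n}\big).$$

Both theorems allow the mechanism to know the utility. In the proofs, the party moves predictions one grid step in her preferred direction while preserving their distribution. The predictions move by order $1/J$. Upward and downward moves nearly cancel in the click rates, which are biased only by order $1/J^2$. All proofs are in Appendix A.

## 5 METHODOLOGY

We first show that any reliable audit can be turned into an equilibrium guarantee, and then construct the audits.

### 5.1 Theoretical Basis

The mechanism asks for finitely many quantities, called *slots*. Each slot $\alpha$ belongs to one party. Its true value is a Euclidean vector determined by her features, and $t_\alpha$ lists these values over the batch. Messages for the slot have entries in the same finite range. The slots contain the embeddings $t_i$.

> **Algorithm 1: Allowance Mechanism**
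>
> **Parameters:** a number of passes $P$, widths $w_\alpha^m>0$, and a default prediction $z_0\in\mathcal Z$.
>
> For $m=1,\dots,P$:
>
> 1. The owner of each slot $\alpha$ privately sends a draft $a_\alpha$.
> 2. The server draws $\lfloor n/P\rfloor$ sample indices uniformly with replacement, looks up their labels, and publishes an audit record. The record depends only on these indices and labels, fresh randomness, and the uploads accepted in pass $m-1$. It specifies functions $D_\alpha^m\ge0$ that can be evaluated at any possible draft.
> 3. The owner of each slot privately sends an upload $b_\alpha$. She is *flagged* if
> $$\|b_\alpha-a_\alpha\|>6w_\alpha^m-2D_\alpha^m(a_\alpha).$$
> 4. If $F\ge1$ parties are flagged, stop. With probability $\gamma(mM-F)/(PM)$ serve $z_0$ on all samples, and otherwise suspend all samples. If nobody is flagged, accept the uploads.
>
> After pass $P$, apply $h_0$ to the embeddings in the last accepted uploads.

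**Definition 5.1.** *The audits are $\delta$-reliable if, under every strategy profile, the following holds with probability at least $1-\delta$. In every pass $m$ that is reached, for every slot $\alpha$ and both $a\in\{a_\alpha,t_\alpha\}$,*

$$\|a-t_\alpha\|\le D_\alpha^m(a)\le\|a-t_\alpha\|+w_\alpha^m.\tag{1}$$

**Theorem 5.2.** *Suppose the utilities are $\gamma$-feasible and the audits are $\delta$-reliable. In every BNE, except with probability $2(PM/\gamma)^2(\delta+Me^{-\gamma N/4})$, nobody is flagged and the last uploads satisfy $\|b_\alpha-t_\alpha\|\le6w_\alpha^P$ for all $\alpha$.*

The proof modifies an arbitrary strategy so that, whenever (1) holds, it avoids a flag and reproduces every outcome that the original obtained without one. We never need to know which of two predictions a party prefers. The graded probability in Step 4 removes equilibria in which several parties fail together and none can repair the outcome alone.

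### 5.2 Audits for Local Posteriors

Suppose each local model estimates a statistic $g_i(y)$ of the label, such as its one-hot encoding. This is the usual late-fusion architecture. It can represent the Bayes predictor when features are conditionally independent given the label. Put $\bar t_i=\mathbb E[g_i(y)\mid x_i]$.

**Theorem 5.3.** *Suppose $|g_i|,|t_i|\le1$ and $\mathbb E|t_i-\bar t_i|^2\le\kappa^2$ for all $i$, and $h_0$ is $L$-Lipschitz. Let $N\ge\max\{n,\frac4\gamma\ln(M^3n/\gamma^2)\}$. There is a one-pass allowance mechanism with $n$ labels such that, for all $\gamma$-feasible utilities, every BNE satisfies*

$$\mathrm{Err}\le CML^2\left(\kappa^2+\sqrt{\frac{\ln(2Mn/\gamma)}{n}}\right)+\frac4n,$$

*where $C$ is an absolute constant.*

Here $\kappa^2$ bounds the excess squared loss of the local models, and is zero for exact posteriors. Besides $\kappa$, the audit needs one number per party, which amounts to her model's validation loss. The games of Section 4 satisfy the hypotheses with $M=L=1$ and $\kappa=0$. Hence the optimal worst-case rate for exact posteriors is $\Theta(\sqrt{\log n/n})$, and single-upload penalties cannot attain it.

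### 5.3 Audits for Jointly Trained Embeddings

Under joint training, an embedding also encodes what its owner expects the others to know. For a random vector $W=(W_1,\dots,W_M)$ with one block per party, define $\Pi W$ by $(\Pi W)_i=\mathbb E[W_i\mid x_i]$.

**Definition 5.4.** *The embeddings form a belief network of depth $k$ if $t=T_k$, where*

$$T_0=0,\qquad T_\ell=\Pi\,\varphi_\ell(y,T_{\ell-1}),$$

*and each $\varphi_\ell(y,\cdot)$ is a smooth map between Euclidean spaces with $M$ blocks. The network has smoothness bound $B$ if, for all $j\ge0$ and $R>0$, the $j$-th derivatives of these maps have operator norm at most $B(j,R)$ on the ball of radius $R$.*

An example is idealized training by $k$ steps of population gradient descent over unrestricted local models, starting from constant embeddings. Each step has the form $T_\ell=\Pi[T_{\ell-1}-\nabla\Phi_\ell(y,T_{\ell-1})]$, where $\Phi_\ell$ is the step size times a smooth loss.

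**Theorem 5.5.** *For all $M,k,B,L,\gamma$ and $\varepsilon>0$ there is a constant $C$ with the following property. Let the embeddings form a belief network of depth $k$ with smoothness bound $B$, let $h_0$ be $L$-Lipschitz, and let $N\ge n^2$. There is a mechanism with $n$ labels such that, for all $\gamma$-feasible utilities, every BNE satisfies*

$$\mathrm{Err}\le Cn^{-1/2+\varepsilon}.$$

*The constant does not depend on $f$, on the sizes of the feature spaces, or on the embedding dimensions.*

To see the idea, let $\rho_r$ be the accuracy of the uploads at layer $r$. Up to sampling noise, a direct audit gives $\rho_r^2\lesssim\rho_{r-1}$, which halves the exponent at each layer. We extend the network by its own backpropagated beliefs, and obtain instead

$$\rho_r^2\lesssim\max_{j\ge1}\rho_{r-j}\,\rho_{r+j}.$$

This is a convexity condition on $\log\rho_r$. It spreads the loss over all layers of the extended network, so a long extension leaves the first $k$ layers almost as accurate as local posteriors.

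### 5.4 Which Predictors Can Be Protected

Let $\tau_i^0$ be constant, and let $\tau_i^{\ell+1}$ be the conditional law of $(y,\tau_1^\ell,\dots,\tau_M^\ell)$ given $x_i$. The induced partitions of the finite feature spaces become finer with $\ell$, so they stabilize. We call the variable $\tau_i$ at a stable level the *belief type* of party $i$. Put $V^*=\mathbb E\operatorname{Var}(h(x)\mid\tau_1,\dots,\tau_M)$.

**Theorem 5.6.** *Fix any $f$, $h$ and $\gamma$.*

1. *For $N\ge n^2$, there are mechanisms with $n$ labels under which every BNE has $\mathrm{Err}\le V^*+o(1)$ as $n\to\infty$, uniformly over $\gamma$-feasible utilities.*
2. *If utilities depend on the sample only through its label, every mechanism with $n$ labels has a BNE with $\mathrm{Err}\ge V^*-n/(4N)$.*

Thus, with a vanishing fraction of labels, a predictor can be protected in every equilibrium against all feasible utilities exactly when it is a function of belief types. If the label is the parity of two independent uniform bits held by different parties, its Bayes predictor cannot be protected. Applying part 2 with a constant label shows that, without labels, only constant predictors can be.

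## 6 CONCLUSION

Label audits and a suspension option can replace alignment between the predictor and the parties' utilities. For local posteriors, open manipulation attains an optimal rate that single-upload penalties cannot reach. For smooth belief networks, depth costs an arbitrarily small amount in the exponent.

The work is theoretical, and we report no experiments. Our mechanisms use batches, publish information about the audited labels, and do not cover parties who pool their features. Theorem 5.5 requires exact conditional expectations, and its constant grows very quickly as $\varepsilon$ decreases. Whether the factor $n^\varepsilon$ and the condition $N\ge n^2$ are necessary remains open.

## A PROOFS OF RESULTS

### A.1 Proof for Theorem 4.1

For $-1\le c\le J$, put $\pi_c=(c+1)(J-c)/J^2\in[0,1]$. From $x=(c,\theta)$, generate a fake feature $x'=(c',\theta')$ as follows. If $\theta=1$, set $c'=c+1$ with probability $\pi_c$. If $\theta=-1$, set $c'=c-1$ with probability $\pi_{c-1}$. Otherwise keep $c'=c$. Let $\theta'$ be a fresh uniform sign.

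**Lemma A.1.** *The feature $x'$ has the same law as $x$, and*

$$\Pr(c'\ne c)\ge\frac16,\quad \mathbb E[\theta p_{c'}]\ge\frac1{12J},\quad |\Pr(y=1\mid x')-p_{c'}|\le\frac1{4J^2},\quad |\mathbb E[\theta\mid x',y]|\le\frac5J.$$

*Proof.* The moves $c\to c+1$ and $c+1\to c$ both have probability $\pi_c/2$, so the uniform law is preserved. The probability of moving is $\sum_c\pi_c/(J+1)=(J+2)/(6J)$. Each move raises $\theta p_c$ by $1/(2J)$, and $\mathbb E[\theta p_c]=0$. This gives the first two bounds.

Let $\Delta=\pi_{c'}-\pi_{c'-1}=(J-2c')/J^2$, so that $|\Delta|\le1/J$. Bayes' rule gives $\mathbb E[p_c\mid x']-p_{c'}=\Delta/(4J)$, which is the third bound. It also gives $\mathbb E[\theta\mid x']=-\Delta$. Therefore

$$|\mathbb E[\theta y\mid x']|=|\mathbb E[\theta p_c\mid x']|\le\tfrac34|\Delta|+\tfrac1{2J}\le\tfrac5{4J}.$$

The same holds with $1-y$ in place of $y$. Each label has conditional probability at least $1/4$, which gives the last bound. □

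**Lemma A.2.** *Fix a strategy and a mechanism with $n\ge2$ labels. Suppose the strategy is fed features $\tilde x^s$ in place of $x^s$, where the pairs $(\tilde x^s,y^s)$ are i.i.d. and $\tilde x$ has the law of $x$. Suppose $\Pr(y=1\mid\tilde x)$ lies in $[\frac14,\frac34]$ and within $\beta$ of $p_{\tilde c}$. Then every $[0,1]$-valued function $X$ of the fed features and the server's history satisfies*

$$\tilde{\mathbb E}X\le\exp\big(6n\beta^2+8\beta\sqrt{n\ln n}\big)\,\mathbb EX+1/n.$$

*Proof.* The likelihood ratio of the two runs has one factor for each distinct label looked up. Each log factor lies in $[-4\beta,4\beta]$. Its conditional mean in the altered run is a Bernoulli relative entropy, at most $\beta^2/(p(1-p))\le6\beta^2$. By the Azuma–Hoeffding inequality, the log ratio exceeds $6n\beta^2+8\beta\sqrt{n\ln n}$ with probability at most $n^{-2}$ in that run. Split the expectation according to this event. □

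*Proof of the theorem.* Fix a BNE and put $\epsilon=48\,\mathrm{Err}$. A penalized sample has conditional expected error at least $\operatorname{Var}(p_c)\ge1/48$. Hence the expected penalized fraction is at most $\epsilon$, and so is $\mathbb E\operatorname{avg}(a^s-p_{c^s})^2$. Let $W=\mathbb E\operatorname{avg}u(a^s;x^s)$. The equilibrium payoff is at most $W+\epsilon$.

Let $\nu=J^2/\sqrt{n\ln n}$, which is at most $1$ for large $n$. Consider the deviation that selects each sample independently with probability $\nu$, replaces the selected features by fake ones, and runs the equilibrium strategy. The fed features and the upload have their equilibrium joint law, independently of the selection. Without penalties, the payoff would therefore be $(1-\nu)W+\nu W'$, where

$$W'=\operatorname{avg}\mathbb E[u(a^s;x^s)\mid s\text{ is selected}].$$

Lemma A.2 applies with $\beta=\nu/(4J^2)$, for which its exponent is at most $3$. The expected penalized fraction under the deviation is thus at most $e^3\epsilon+1/n$. Since the deviation is not profitable,

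$$\nu(W'-W)\le22\epsilon+1/n.\tag{2}$$

For $u^{\rm sgn}$, let $\mu\le4J^2\epsilon$ be the expected fraction of samples with $a^s\ne p_{c^s}$ in equilibrium. Then $W\le\frac12+\frac\mu4$, and Lemma A.1 gives $W'\ge\frac12+\frac1{24}-\frac\mu2$. Either $\mu\ge1/36$, so that $\epsilon\ge1/(144J^2)$, or $W'-W\ge1/48$ and (2) applies. Both cases give part 1.

For $u^{\rm lin}$, we have $W\le\frac12+\frac{\sqrt\epsilon}4$ and $W'\ge\frac12+\frac1{48J}-\frac{\sqrt\epsilon}4$. Either $\sqrt\epsilon\ge1/(48J)$, or $W'-W\ge1/(96J)$ and (2) applies. Both cases give part 2. □

### A.2 Proof for Theorem 4.2

Suppose a BNE has error $\epsilon<(24J)^{-2}$. For every output $z$, including $\bot$,

$$u^{\rm lin}(z;x)\le\tfrac12+\tfrac14\theta p_c+\tfrac14\sqrt{\operatorname{err}(z,p_c)}.$$

The equilibrium payoff is therefore at most $\frac12+\frac1{96J}$.

Let the party replace all features by fake ones and run the same strategy. Put $\epsilon'=\tilde{\mathbb E}\operatorname{avg}\operatorname{err}(z^s,p_{c'^s})$. Lemma A.2 with $\beta=1/(4J^2)\le\frac1{144}\sqrt{\ln n/n}$ gives

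$$\epsilon'\le n^{1/8}\epsilon+1/n=o(1/J).$$

For every output,

$$u^{\rm lin}(z;x)\ge\tfrac12+\tfrac14\theta p_{c'}+\tfrac14\theta(z-p_{c'})\mathbf 1_{z\ne\bot}-\mathbf 1_{z=\bot}.$$

Given all fake features and all labels, the output is independent of the true signs. By Lemma A.1 and Cauchy–Schwarz, the deviation pays at least

$$\frac12+\frac1{48J}-\frac5{4J}\sqrt{\epsilon'}-\epsilon'=\frac12+\frac{1-o(1)}{48J}.$$

For large $n$ this exceeds the equilibrium payoff, a contradiction. □

### A.3 Proof for Theorem 5.2

Fix a BNE. Let $G$ be the event that (1) holds throughout the run and that $\operatorname{avg}\inf_{z\in\mathcal Z}u_i(z;\omega^s)\ge\gamma$ for all $i$. By Chernoff's bound, $\Pr(G^c)\le\delta':=\delta+Me^{-\gamma N/4}$. Whenever (1) holds, an accepted upload satisfies

$$\|b_\alpha-t_\alpha\|\le\|b_\alpha-a_\alpha\|+D_\alpha^m(a_\alpha)\le6w_\alpha^m.\tag{3}$$

It remains to bound the probability of the event $E_{m,i}$ that party $i$ is flagged in pass $m$.

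Consider the following deviation by $i$, where we drop the slot and pass indices. She follows her strategy until pass $m$. In each of her slots she computes her planned draft $a$. She sends $a^*=t$ if $\|a-t\|>2w$, and $a^*=a$ otherwise. After seeing the record, she computes her planned uploads $b$ and checks whether her planned play would have been flagged.

- If it would not, she uploads $b$ and continues as though she had followed her plan.
- If it would, she uploads $a^*$ in every slot and continues arbitrarily.

Couple the two runs by using the same data and randomness. Records do not depend on drafts, so the record and the other parties' messages in pass $m$ are the same in both.

On $G$, the deviation is not flagged in pass $m$. In the second case, $a^*\in\{a,t\}$ and $\|a^*-t\|\le2w$, so $D(a^*)\le3w$ and her allowance is nonnegative. In the first case, only slots with $d=\|a-t\|>2w$ have changed. For these,

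$$\|b-t\|\le\big(6w-2D(a)\big)+d\le6w-d<4w\le6w-2D(t).$$

In particular, the two runs have the same outcome on $G\setminus E_{m,i}$.

On $G\cap E_{m,i}$, compare the payoffs after averaging over the lottery in Step 4. If the deviating run stops, it does so with fewer flags in pass $m$, or in a later pass. Either way, the probability of serving $z_0$ rises by at least $\gamma/(PM)$, and serving $z_0$ pays at least $\gamma$. If the deviating run completes, it pays at least $\gamma$, while the original pays at most $\gamma-\gamma/(PM)$. In all cases she gains at least $\gamma^2/(PM)$.

Outside $G$ she loses at most $1$. The equilibrium condition thus gives $\Pr(G\cap E_{m,i})\le PM\delta'/\gamma^2$. Summing over $m$ and $i$, and adding $\Pr(G^c)$, proves the theorem. □

### A.4 Proof for Theorem 5.3

**Lemma A.3.** *Let $d,\zeta\ge0$. If $|Q-d^2|\le\zeta d+\zeta^2$ and $w\ge4\zeta$, then $D=\sqrt{Q_+}+w/2$ satisfies $d\le D\le d+w$.*

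*Proof.* We have $Q\le(d+\zeta)^2$. If $d\ge2\zeta$, then also $Q\ge d^2-\zeta d-\zeta^2\ge(d-2\zeta)^2$. Hence $|\sqrt{Q_+}-d|\le2\zeta$ in all cases. □

*Proof of the theorem.* Use one pass, with one slot $t_i$ per party. The record consists of the audited indices $S$ and their labels. We drop the index $i$, write $\operatorname{avg}_S$ for the average over $S$, and set

$$v=\mathbb E\big[2\langle t,g(y)\rangle-|t|^2\big],\qquad Q(a)=\|a\|^2+v-2\operatorname{avg}_S\langle a,g(y)\rangle.$$

With $d=\|a-t\|$, expanding gives

$$\begin{aligned}Q(a)-d^2={}&2\operatorname{avg}\langle a-t,t-\bar t\rangle+\Big[v-\operatorname{avg}\big(2\langle t,\bar t\rangle-|t|^2\big)\Big]\\&-2\Big[\operatorname{avg}_S\langle a,g\rangle-\operatorname{avg}\langle a,g\rangle\Big]-2\Big[\operatorname{avg}\langle a,g-\bar t\rangle\Big].\end{aligned}$$

Let $a$ be the draft or the truth. Each bracket is an average of at least $n$ bounded, centered, conditionally independent terms. For the second bracket, condition on the batch and the draft. For the third, condition on the party's features and private randomness, which determine $a$.

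Put $\eta=\sqrt{\ln(2Mn/\gamma)/n}$ and $\delta=\gamma^2/(M^2n)$. By Hoeffding's inequality, with probability at least $1-\delta$, all brackets for all parties are $O(\eta)$ and $\|t-\bar t\|^2\le\kappa^2+O(\eta)$. By Cauchy–Schwarz, the hypothesis on $Q$ in Lemma A.3 then holds with $\zeta=C_0\sqrt{\kappa^2+\eta}$, for an absolute constant $C_0$.

With $w=4\zeta$, the audits $D=\sqrt{Q_+}+w/2$ are therefore $\delta$-reliable. The assumption on $N$ gives $Me^{-\gamma N/4}\le\delta$. Theorem 5.2 now yields $\mathrm{Err}\le36ML^2w^2+4/n$. □

### A.5 Proof for Theorem 5.5

Assume $\varepsilon<1/2$, and fix an integer $K>k$ with $4k/(3K)\le\varepsilon$. Constants $C$ and $O(\cdot)$ below depend only on $M,K,B,L,\gamma,\varepsilon$. Since $\mathrm{Err}\le1$, we may assume that $n$ exceeds such a constant.

**Step 1: Extending the network.** We construct an extended network inductively, and from now on $T_\ell$ and $\varphi_\ell$ refer to it. For a layer $r$ and a party $i$, let $A_0^{r,i}$ be $T_r$ with every block except block $i$ set to zero. For $1\le j<r$, define

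$$G_j^{r,i}=\mathrm D\varphi_{r-j+1}(y,T_{r-j})^{\!\top}A_{j-1}^{r,i},\qquad A_j^{r,i}=\Pi\,G_j^{r,i},$$

where $\mathrm D$ denotes the Jacobian. Extended layer $\ell$ concatenates the following vectors, with blocks grouped by owner:

- extended layer $\ell-1$;
- original layer $\ell$, if $\ell\le k$;
- all $A_j^{r,i}$ with $r+j=\ell$ and $1\le j<r$.

The vectors in the last item involve only maps of index at most $r<\ell$, and inputs contained in layer $\ell-1$. Also $\Pi T_{\ell-1}=T_{\ell-1}$. So each extended layer again has the form $\Pi\varphi_\ell(y,T_{\ell-1})$ with $\varphi_\ell$ smooth.

Each new map concatenates boundedly many coordinate projections, original maps, and maps $(T,A)\mapsto\mathrm D\varphi(y,T)^\top A$. By the product rule, these operations preserve dimension-free derivative bounds. Moreover $|\Pi W|\le\sqrt M\max|W|$. Hence, up to layer $2K$, all true values and possible messages are bounded by $C$. The maps and their first two derivatives are bounded by $C$ on a ball containing these values.

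The slots are the blocks $T_{r,i}$ with $1\le r<K$.

**Step 2: The widths.** Put

$$P=6K^2,\quad q(\ell)=2\ell(4K-\ell),\quad\eta=\sqrt{\ln n/n},\quad\lambda=\eta^{1/(2P)},\quad\rho(m,\ell)=\lambda^{m-q(\ell)}.$$

Slot $(r,i)$ has width $\rho(m,r)/6$ in pass $m$. The function $\rho(m,\cdot)$ increases on $[0,2K]$. Since $q(K)=P$, we have $\rho(m-1,\ell)\ge1$ whenever $m=1$ or $K\le\ell\le2K$.

For $1\le r<K$, we have $q(r)-q(r-1)\ge2$ and $q(r-j)+q(r+j)=2q(r)-4j^2$. Writing $\rho=\rho(m,r)$, it follows for $1\le m\le P$ and $1\le j<r$ that

$$\rho(m-1,r-1)\le\lambda\rho,\qquad\rho(m-1,r-j)\,\rho(m-1,r+j)\le\lambda^2\rho^2,\qquad\eta\le\lambda^2\rho^2.\tag{4}$$

**Step 3: The audit.** In pass $m$, let $\hat T_\ell$ be the profile accepted for layer $\ell$ in pass $m-1$. Set $\hat T_\ell=0$ if $m=1$, $\ell=0$ or $\ell\ge K$. Write

$$\Delta_\ell=\hat T_\ell-T_\ell,\qquad F_\ell=\varphi_\ell(y,T_{\ell-1}),\qquad\hat F_\ell=\varphi_\ell(y,\hat T_{\ell-1}).$$

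Fix a slot $(r,i)$ and drop these superscripts. Regard a draft $a$ as a vector supported on block $i$, and put $\hat A_0=a$ and $d=\|a-A_0\|$. For $1\le j<r$, let $\hat A_j$ be the part of $\hat T_{r+j}$ corresponding to $A_j$. For each sample define

$$\Psi(a)=\langle a,\hat F_r\rangle+\Gamma,\qquad\Gamma=\sum_{j=1}^{r-1}\langle\hat A_j,\hat F_{r-j}-\hat T_{r-j}\rangle.$$

Parties could signal to each other through the record, so we compress it. Let $[v]$ be the point of $\frac1n\mathbb Z\cap[-n,n]$ nearest to $v$. For each slot and each audited index, the server draws a uniform sign vector $\xi$. It publishes the index, $\xi$, and the two numbers $[\langle\xi,\hat F_r\rangle]$ and $[\Gamma]$. None of these depends on a draft. The audit is $D(a)=\sqrt{Q(a)_+}+w/2$, where $w=\rho/6$ and

$$Q(a)=\|a\|^2+\mathbb E|A_0|^2-2\operatorname{avg}_S\Big(\langle a,\xi\rangle\,[\langle\xi,\hat F_r\rangle]+[\Gamma]\Big).$$

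**Step 4: Sampling error.** Let $a$ be the draft or the truth, and condition on the batch and all play before the current indices are drawn. We have $\mathbb E_\xi\langle a,\xi\rangle\langle\xi,\hat F_r\rangle=\langle a,\hat F_r\rangle$, and both factors are sub-Gaussian with parameter $C$. Also $|[v]-v|\le(1+v^2)/n$ and $|[v]|\le|v|+1$.

The summands are therefore independent and sub-exponential with parameter $C$, with mean $\operatorname{avg}\Psi(a)+O(1/n)$. Apply Bernstein's inequality [15, Chapter 2] to them, and Hoeffding's inequality to $\|A_0\|^2$. Outside an event of probability $C/n^2$, for all passes reached, all slots and both choices of $a$,

$$Q(a)-d^2=-2\operatorname{avg}\big(\Psi(a)-\langle a,T_r\rangle\big)+O(\eta).\tag{5}$$

**Step 5: Information leakage.** Fix a party $i'$ and a vector function $R(\omega)$ with $|R|\le C$ and $\mathbb E[R\mid x_{i'}]=0$. Let $W$ be a fixed set of coordinates of one of her messages or true values. We claim that

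$$|\operatorname{avg}\langle W,R\rangle|\le C\eta\tag{6}$$

outside an event of probability $n^{-2}$.

Condition on her features, her private randomness, and the server's indices and signs for all passes. The vectors $R(\omega^s)$ remain independent and centered. The vector $W$ is now determined by the list of published rounded numbers. There are at most $2MKn$ such numbers, each with $2n^2+1$ possible values, so $W$ ranges over a fixed set of size at most $e^{Cn\ln n}$. Hoeffding's inequality and a union bound give deviation at most $C\sqrt{n\ln n/N}\le C\eta$, as claimed.

**Step 6: Cancelling the first-order error.** Since $\hat F_1=F_1$, rearranging gives, for each sample,

$$\Psi(a)-\langle a,T_r\rangle=\sum_{j=0}^{r-1}\langle\hat A_j,F_{r-j}-T_{r-j}\rangle+\sum_{j=1}^{r-1}\Big(\langle\hat A_{j-1},\hat F_{r-j+1}-F_{r-j+1}\rangle-\langle\hat A_j,\Delta_{r-j}\rangle\Big).$$

By Taylor's theorem and the definition of $G_j$, term $j$ of the second sum equals

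$$\langle G_j-A_j,\Delta_{r-j}\rangle+O\Big(|\Delta_{r-j}|\big(|\Delta_{r-j}|+|\hat A_{j-1}-A_{j-1}|+|\hat A_j-A_j|\big)\Big).$$

Each block of $F_{r-j}-T_{r-j}$ and of $G_j-A_j$ is centered given its owner's features. The matching blocks of $\hat A_j$ and $\Delta_{r-j}$ are that owner's messages, true values, or differences of these. So (6), applied to boundedly many pairs $(W,R)$, controls all these inner products.

Also $\|\hat A_0-A_0\|=d$, and $\|\hat A_j-A_j\|\le\|\Delta_{r+j}\|$ for $j\ge1$. Combining with (5) and Cauchy–Schwarz, outside one event of probability $\delta=C/n^2$ we have

$$|Q(a)-d^2|\le C\Big(\eta+d\|\Delta_{r-1}\|+\sum_{j=1}^{r-1}\|\Delta_{r-j}\|\max_{\ell\le r+j}\|\Delta_\ell\|\Big)\tag{7}$$

for all passes reached, all slots and both choices of $a$. This holds under every strategy profile.

**Step 7: Induction over passes.** Fix $C_1\ge\sqrt M$ bounding all $|T_\ell|$ with $\ell\le2K$. On the event (7), we show that every pass $m$ that is reached satisfies (1) and

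$$\|\Delta_\ell\|\le C_1\,\rho(m-1,\ell)\qquad(0\le\ell\le2K).\tag{8}$$

If $m=1$ or $\ell\ge K$, then (8) holds because $\hat T_\ell=0$ and $\rho(m-1,\ell)\ge1$. It is trivial for $\ell=0$. Otherwise it follows from (1) in pass $m-1$, by applying (3) to the $M$ blocks.

Substituting (8) and (4) into (7) gives

$$|Q(a)-d^2|\le\zeta d+\zeta^2,\qquad\zeta=C_2\lambda\rho,$$

for a constant $C_2$ independent of the pass. For large $n$ we have $24C_2\lambda\le1$, so $w=\rho/6\ge4\zeta$. Lemma A.3 gives (1) in pass $m$, completing the induction.

The audits are thus $\delta$-reliable. Extended layer $k$ contains the original embeddings, and $q(k)/P\le4k/(3K)\le\varepsilon$. Theorem 5.2 gives

$$\mathrm{Err}\le ML^2\rho(P,k)^2+C/n^2=ML^2\eta^{1-q(k)/P}+C/n^2\le Cn^{-1/2+\varepsilon}.\qquad\square$$

### A.6 Proof for Theorem 5.6

*Part 1.* Represent $\tau_i^{\ell+1}$ as the conditional expectation, given $x_i$, of the one-hot encoding of $(y,\tau^\ell)$. This encoding is defined on a finite set, so it extends to a smooth map. Hence the belief types form a belief network.

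Let $\bar h=\mathbb E[h\mid\tau]$, extended with values in $\mathcal Z$ to the product of the ranges of the $\tau_i$. This domain is finite, so $\bar h$ is Lipschitz. Theorem 5.5 gives mechanisms whose error relative to $\bar h$ tends to zero uniformly over utilities and equilibria. Since

$$\sqrt{\operatorname{err}(z,h)}\le\sqrt{\operatorname{err}(z,\bar h)}+|\bar h-h|,$$

Minkowski's inequality gives $\sqrt{\mathrm{Err}}\le\sqrt{V^*}+o(1)$.

*Part 2.* Take a BNE of the finite game in which each party observes only her belief types. Because the partitions are stable, $x_i$ is independent of $(y,\tau_{-i})$ given $\tau_i$. Against the other parties' strategies, the rest of her features therefore acts only as private randomness. It does not enter her utility either. So this profile is also a BNE of the original game.

Condition on all belief types, all randomization, and the labels looked up. This determines the output. A sample whose label was not looked up still has law $f(\cdot\mid\tau^s)$, so its conditional expected error is at least $\operatorname{Var}(h\mid\tau^s)$. At most $n$ samples are looked up, and each conditional variance is at most $1/4$. Averaging gives $\mathrm{Err}\ge V^*-n/(4N)$. □
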